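\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\lp}{\circlearrowleft}
\newcommand{\U}{\mathsf{U}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\inn}{\mathsf{in}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fN}{\mathfrak{N}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\ipdl}{\ensuremath{\mathrm{PDL}^{\cap,?}}}
\newcommand{\hpdl}{\ensuremath{\mathrm{HPDL}^{\cap}}}

\title{An Axiomatisation of Finite Validity for PDL with Intersection, Converse and Nominals}
\author{Claude}
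\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Propositional Dynamic Logic with Intersection lacks the finite model property, so calculi for arbitrary structures miss some laws of finite-state programs. For its extension by converse, nominals and the universal program we show that one rule of Noetherian induction, added to standard axiom schemes and rules, gives a finitary calculus which is sound and weakly complete for finite Kripke structures. We also show that, without nominals, no finite set of axiom schemes captures finite validity, even if all formulae valid in arbitrary structures are taken as further axioms.
\end{abstract}

\section{Introduction}

Propositional Dynamic Logic (PDL) is the modal logic whose modalities are regular programs. It has the finite model property \cite{FL}. The completeness of Segerberg's axioms, see \cite{KP}, therefore answers two questions at once: it tells us which laws hold of all programs, and which hold of programs with finitely many states.

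The two questions come apart when programs may be intersected. PDL with Intersection and Tests (\ipdl) is decidable \cite{Dan}, also with converse \cite{GLL}, but it can demand and forbid cycles, and some of its formulae have only infinite models. The first question has received much attention. Passy and Tinchev axiomatise intersection with the help of nominals \cite{PT}. Balbiani and Vakarelov use a rule with a fresh proposition \cite{BV1} and, for iteration, a rule with infinitely many premises \cite{BV2}. For the iteration-free fragment, Balbiani \cite{Bal} and Bruse, Kernberger and Lange \cite{BKL} give calculi that do without fresh symbols. The latter authors ask for a weakly complete calculus for the logic with iteration, to be obtained from a canonical model construction over finite sets of formulae.

To our knowledge the second question has not been answered. It is not even clear in advance that it has an answer, since a finitary calculus for finite validity makes finite satisfiability decidable. Bednarczyk and Swoboda \cite{BS} list that problem as open already for PDL with loops, and solve it for a fragment of this logic. Axiomatisations are known for related logics over special finite structures, for instance Nakamura's for a PDL with a loop operator over finite linear orders \cite{Nak}. There finiteness is expressed by L\"ob's axiom, which is not sound in the presence of cycles.

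Here we determine what has to be added for arbitrary finite structures. We work in the language \hpdl\ of PDL with intersection, tests, converse, nominals and the universal program. The only principle of finiteness that it needs is the rule
\[
(\texttt{Noe})\quad \frac{i\wedge[\alpha^*](\psi\vee\dia{\alpha^*}i)\to\psi}{\psi}\qquad\text{where the nominal $i$ occurs neither in $\alpha$ nor in $\psi$.}
\]
It says that, in order to prove $\psi$ at a world, one may assume $\psi$ at all $\alpha^*$-successors from which there is no way back. With modus ponens, generalisation and finitely many standard axiom schemes, this rule derives exactly the formulae of \hpdl\ that are valid in all finite structures (Thm.~\ref{thm:complete}).

In view of \cite{Bal,BKL} one would like to trade the rule and the nominals for axioms in the original language. Our second result is that finitely many cannot suffice. No finite set of nominal-free axiom schemes yields all finite validities of \ipdl, even if every formula that is valid in arbitrary structures is available for free (Thm.~\ref{thm:nonfinite}). The obstacle thus lies in finiteness itself and is independent of the known difficulties in axiomatising intersection.

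\section{PDL with Intersection, Converse and Nominals}

We use countably infinite sets of propositions $p$, nominals $i,j$ and atomic programs $a$. The formulae and programs of \hpdl\ are
\[
\varphi ::= p\mid i\mid\varphi\vee\varphi\mid\neg\varphi\mid\dia\alpha\varphi
\qquad
\alpha ::= a\mid\U\mid\alpha;\alpha\mid\alpha\cup\alpha\mid\alpha\cap\alpha\mid\alpha^*\mid\alpha^-\mid\varphi?\ .
\]
In a Kripke structure a formula denotes a set $\sem\varphi$ of worlds and a program denotes a binary relation $\sem\alpha$, in the usual way. A nominal holds at exactly one world, $\U$ relates all worlds, and $\alpha^-$ is the converse of $\alpha$. We put $[\alpha]\varphi=\neg\dia\alpha\neg\varphi$, $\E\varphi=\dia\U\varphi$, $\A\varphi=[\U]\varphi$, $@_i\varphi=\E(i\wedge\varphi)$ and $\alpha^\lp=\alpha\cap\top?$. The logic \ipdl\ is the fragment without nominals, converse and $\U$. A formula is \emph{finitely valid} if it holds at all worlds of all finite structures.

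The \emph{basic} programs are $a$, $a^-$, $p?$, $\top?$, $\bot?$ and $\U$. A program is \emph{positive} if it is built from basic ones with $;$, $\cup$, $\cap$ and ${}^*$. Positive programs are preserved by homomorphisms, and each pair in a positive program is witnessed by a finite substructure. Structures that are only used to evaluate positive programs need not interpret nominals.

We will twice have to identify worlds. For a finite set $I$ of propositions let $\iota=\top?\cup\bigcup_{p\in I}(p?;\U;p?)$. For positive $\alpha$ define $\alpha^I$ by $\beta^I=\iota;\beta;\iota$ for basic $\beta$, by $(\beta^*)^I=\iota;(\beta^I)^*$, and homomorphically for $;$, $\cup$ and $\cap$.

\begin{lemma}\label{lem:merge}
Suppose that any two worlds of $\fB$ which share a proposition from $I$ satisfy the same propositions. Then $\iota$ is an equivalence. The classes of $x$ and $y$ are related by $\alpha$ in the quotient $\fB/I$ if and only if $x$ and $y$ are related by $\alpha^I$ in $\fB$.
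\end{lemma}
\begin{proof}
The first claim is immediate. The second follows by induction on $\alpha$, because preimages along a surjection commute with composition, union, intersection and transitive closure, and the preimage of the identity is $\iota$.
\end{proof}

\section{Finite Models}\label{sec:finite}

A calculus for finite validity must refute every formula that has only infinite models. The best known formula of this kind suggests that a single axiom might do.

\begin{example}\label{ex:pigeon}
The formula $[a^*](\dia a\top\wedge\neg\dia{(a;a^*)^\lp}\top)$ holds on an infinite $a$-path and in no finite structure. It is refuted by the finitely valid scheme
\[
[\alpha^*]\dia\alpha\top\to\dia{\alpha^*}\dia{(\alpha;\alpha^*)^\lp}\top ,
\]
which says that a program that never gets stuck runs into a cycle.
\end{example}

Finiteness yields more than one cycle, however. From every world one can reach a region in which \emph{all} steps can be undone, and intersection lets a formula observe unboundedly many of these steps together.

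\begin{example}\label{ex:phi}
Let $n\ge0$, let $a,b,c,s_0,\dots,s_n$ be atomic programs, and put $\delta=(a\cup b\cup s_0\cup\dots\cup s_n)^*$. Define
\[
\beta_0=s_0\cap(a;c),\qquad \beta_{j+1}=s_{j+1}\cap(b;\beta_j^*;b),
\]
\[
\gamma_0=s_0\cap(a;(c\cap\delta)),\qquad \gamma_{j+1}=s_{j+1}\cap(b;\gamma_j^*;b),
\]
and $\varphi_n=[\delta]\dia{\beta_n}\top\to\dia\delta\dia{\gamma_n}\top$. This \ipdl-formula is finitely valid. Indeed, in a finite structure every world has a $\delta$-successor $x$ such that any two $\delta$-successors of $x$ are $\delta$-related. The set of these successors is closed under $a$, $b$ and all $s_j$. By induction on $j$, every $\beta_j$-step that starts in this set is a $\gamma_j$-step.
\end{example}

We show in Sect.~\ref{sec:nonfinite} that every finite set of sound nominal-free schemes misses some $\varphi_n$.

\paragraph{Finite model constructions in the literature.}
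Our completeness proof draws on several known ideas. Trees of finite pieces that are glued at single worlds go back to Danecki's work, see \cite{Dan,BS}. Following \cite{BKL} we call the pieces \emph{arenas}. Intersection is handled on tree-like structures by products of automata in \cite{GLL}. Boja\'nczyk \cite{Boj}, Danielski and Kiero\'nski \cite{DK} and Bednarczyk and Swoboda \cite{BS} fold a tree-like model into a finite one when certain paths in it are bounded. The profinite topology of free groups is used to build finite structures by Herwig and Lascar \cite{HL}.

A completeness proof has to start from less than these constructions do. Consistency provides a structure in which iteration is non-standard and only \emph{definable} sets have maximal elements. As in Doets' completeness theorems \cite{Doe}, the main task is to turn such definable properties into real ones. This is done in Lemmas~\ref{lem:witness} and~\ref{lem:game}.

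\section{Axiomatising Finite Validity}

\subsection{Axioms and Rules}

The calculus consists of the propositional tautologies, the schemes in Fig.~\ref{fig:ax}, modus ponens, generalisation (from $\varphi$ infer $[\alpha]\varphi$) and (\texttt{Noe}). We write $\vdash\varphi$ if $\varphi$ is derivable, and call $\varphi$ \emph{consistent} if $\not\vdash\neg\varphi$. The axioms are familiar from PDL and hybrid logic \cite{PT,BRV}. They are valid in all structures, and they make $\A$ an S5-modality.

\begin{figure}[t]
\[
\begin{array}{ll@{\qquad}ll}
(\texttt K)&[\alpha](\varphi\to\psi)\to([\alpha]\varphi\to[\alpha]\psi)&(\texttt{Dl})&\dia\alpha\varphi\leftrightarrow\neg[\alpha]\neg\varphi\\
(;)&\dia{\alpha;\beta}\varphi\leftrightarrow\dia\alpha\dia\beta\varphi&(\cup)&\dia{\alpha\cup\beta}\varphi\leftrightarrow\dia\alpha\varphi\vee\dia\beta\varphi\\
(?)&\dia{\psi?}\varphi\leftrightarrow\psi\wedge\varphi&(\cap)&\dia{\alpha\cap\beta}i\leftrightarrow\dia\alpha i\wedge\dia\beta i\\
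(\texttt{Fix})&[\alpha^*]\varphi\to\varphi\wedge[\alpha][\alpha^*]\varphi&(\texttt{Ind})&\varphi\wedge[\alpha^*](\varphi\to[\alpha]\varphi)\to[\alpha^*]\varphi\\
(\texttt{U1})&\dia\alpha\varphi\to\E\varphi&(\texttt{U2})&\varphi\to\A\E\varphi\\
(\texttt{N1})&\E i&(\texttt{N2})&@_i\varphi\to\A(i\to\varphi)\\
(\texttt{Cv})&\varphi\to[\alpha]\dia{\alpha^-}\varphi\wedge[\alpha^-]\dia\alpha\varphi
\end{array}
\]
\caption{The axiom schemes for \hpdl.}\label{fig:ax}
\end{figure}

\begin{example}
Let $\psi$ be the scheme of Ex.~\ref{ex:pigeon}. To derive it by (\texttt{Noe}), assume $i$, $[\alpha^*](\psi\vee\dia{\alpha^*}i)$ and $[\alpha^*]\dia\alpha\top$. There is an $\alpha$-successor, and it satisfies $[\alpha^*]\dia\alpha\top$. If it satisfies $\psi$, then a cycle is reachable from it. Otherwise we have $\dia{\alpha;\alpha^*}i$ as well as $\dia{\top?}i$, and $(\cap)$ gives $\dia{(\alpha;\alpha^*)^\lp}\top$.
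\end{example}

\begin{lemma}\label{lem:sound}
If $\vdash\varphi$ then $\varphi$ is finitely valid.
\end{lemma}
\begin{proof}
Only (\texttt{Noe}) needs an argument. If $\psi$ fails somewhere in a finite structure, choose an $\alpha^*$-maximal world among those where it fails, and let $i$ denote this world. Then the premise fails there.
\end{proof}

\subsection{General Structures and a Normal-Form Lemma}

\begin{definition}
A \emph{general structure} $\fM$ assigns a subset $\sem\varphi$ of a nonempty set $M$ to each formula and a relation $\sem\alpha$ on $M$ to each program. These sets and relations are called \emph{definable}. We require that
\begin{itemize}
\item all semantic clauses hold, except possibly the one for iteration;
\item every world is denoted by a nominal;
\item $\sem{\alpha^*}$ is a preorder containing $\sem\alpha$, and every definable set that is closed under $\sem\alpha$ is closed under $\sem{\alpha^*}$.
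\end{itemize}
It is \emph{Noetherian} if every nonempty definable set has a maximal element with respect to each definable preorder.
\end{definition}

The successors and the predecessors of a world under a definable relation $R$ form definable sets. Hence $R;\alpha\subseteq R$ implies $R;\alpha^*\subseteq R$, and $\alpha;R\subseteq R$ implies $\alpha^*;R\subseteq R$. So the definable relations form a Kleene algebra. In particular $\alpha^*$ is the least definable preorder containing $\alpha$, and converse can be pushed down to the atomic programs.

\begin{lemma}\label{lem:henkin}
Every consistent formula holds at a world of a Noetherian general structure.
\end{lemma}
\begin{proof}
Let $\chi$ be consistent, let $i$ not occur in $\chi,\alpha,\psi$, and put $\theta=[\alpha^*](\psi\vee\dia{\alpha^*}i)$. We claim that $\chi$ is consistent with
\begin{equation}\label{eq:wit}
\E\neg\psi\to @_i(\neg\psi\wedge\theta).
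\end{equation}
Otherwise $\vdash\chi\to\E\neg\psi$ and $\vdash\chi\to\A(i\wedge\theta\to\psi)$. The latter gives $\vdash\E\chi\to(i\wedge\theta\to\psi)$. Since $\vdash\E\chi\to[\alpha^*]\E\chi$, the premise of (\texttt{Noe}) is derivable for the formula $\E\chi\to\psi$ in place of $\psi$. So $\vdash\E\chi\to\psi$, and by (\texttt{U2}) $\vdash\chi\to\A\psi$. This contradicts the consistency of $\chi$.

A consistent formula $\varphi$ therefore lies in a maximally consistent set $\Phi$ which contains a formula \eqref{eq:wit} for each pair $\alpha,\psi$. We now form the named model of $\Phi$, cf.\ \cite[Sect.~7.3]{BRV}. Its worlds are the nominals modulo the equivalence $@_ij\in\Phi$, and
\[
\sem\psi=\{i\mid @_i\psi\in\Phi\},\qquad \sem\alpha=\{(i,j)\mid @_i\dia\alpha j\in\Phi\}.
\]
By (\texttt{N1}) and (\texttt{N2}) this is well defined, the Boolean clauses hold, and derivable formulae hold everywhere. By \eqref{eq:wit}, $\E\psi\in\Phi$ implies $\sem\psi\ne\emptyset$. In particular $\sem\varphi\neq\emptyset$.

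Axioms (\texttt{Cv}) and (\texttt{U1}) give $\vdash\E(\chi\wedge\dia\alpha\psi)\leftrightarrow\E(\psi\wedge\dia{\alpha^-}\chi)$. So if $@_i\dia\alpha\psi\in\Phi$, then some $j$ lies in $\sem{\psi\wedge\dia{\alpha^-}i}$, and $(i,j)\in\sem\alpha$. Conversely, $@_j\psi$ implies $\A[\alpha](j\to\psi)$. This proves the clause for diamonds. The clauses for $;$, $\cup$, $\cap$, tests, converse and $\U$ follow from their axioms, instantiated with nominals.

By (\texttt{Fix}), $\sem{\alpha^*}$ is reflexive and contains $\sem{\alpha;\alpha^*}$, and (\texttt{Ind}) gives the closure property of definable sets. Applied to the sets $\sem{\neg\dia{\alpha^*}j}$, this property shows that $\sem{\alpha^*}$ is transitive. Finally, a definable preorder is its own star, so \eqref{eq:wit} provides the maximal elements.
\end{proof}

Fix a general structure $\fM$. A \emph{vocabulary} is a finite set of propositions and atomic programs, possibly new ones, each interpreted in $\fM$ by a definable set or relation. A \emph{demand} is a pair $(p,\beta)$ with $\beta$ positive. A structure \emph{meets} it if every $p$-world has a $\beta$-successor.

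\begin{lemma}\label{lem:nf}
Let $\varphi$ hold somewhere in $\fM$. There are a vocabulary, finitely many demands met by $\fM$, and a positive program $\omega=\U;\omega';\U$ which is empty in $\fM$, with the following property. If a finite Kripke structure $\fN$ meets the demands, $\omega$ is empty in $\fN$, and each world of $\fN$ satisfies the same propositions as some world of $\fM$, then $\varphi$ has a finite model.
\end{lemma}
\begin{proof}
Introduce a proposition $p_\psi$, interpreted as $\sem\psi$, for $\psi=\top$ and for all subformulae of $\varphi$ and their negations. Let $\hat\alpha$ arise from $\alpha$ by replacing the outermost tests $\psi?$ with $p_\psi?$ and pushing converse inwards. Let $I$ consist of the $p_i$ for the nominals $i$ in $\varphi$.

The demands are $(p_{\dia\alpha\psi},\hat\alpha;p_\psi?)$ for the subformulae $\dia\alpha\psi$, and $(p_\top,\U;p?)$ for $p\in I\cup\{p_\varphi\}$. Let $\omega'$ be the union of the programs $(p_{\neg\dia\alpha\psi}?;\hat\alpha;p_\psi?)^I$. It is empty in $\fM$, where $\iota$ is the identity.

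Given $\fN$, Lemma~\ref{lem:merge} applies. The quotient $\fN/I$ meets the demands, the programs $p_{\neg\dia\alpha\psi}?;\hat\alpha;p_\psi?$ are empty in it, and each $p_i$ holds at exactly one world. Interpret each proposition and nominal $\psi$ of $\varphi$ by $p_\psi$. By induction every subformula $\psi$ holds exactly at the $p_\psi$-worlds, so $\varphi$ holds somewhere.
\end{proof}

\section{A Finite Model for a Consistent Formula}

\subsection{Diagrams}

A diagram records which partial runs of a positive program are permitted between two worlds. It may permit runs that the structure does not contain.

\begin{definition}
Let $\omega$ be positive. Each occurrence $\pi$ of a subprogram receives a finite set $Q_\pi$ of states with elements $\inn_\pi$ and $\out_\pi$, as described below. Let $Q$ be the disjoint union of these sets, and write $x^q$ for the pair of a world $x$ and a state $q$. An \emph{$\omega$-diagram} on a structure is a preorder $\le$ on these pairs which only relates states from the same $Q_\pi$ and satisfies the following conditions.
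\begin{itemize}
\item If $\pi$ is basic, then $Q_\pi=\{\inn_\pi,\out_\pi\}$, where the two states coincide exactly if $\pi=\U$. We require $x^{\inn_\pi}\le y^{\out_\pi}$ for all $(x,y)\in\sem\pi$.
\item If $\pi=\alpha\cap\beta$, then $Q_\pi=Q_\alpha\times Q_\beta$, with $\inn_\pi$ and $\out_\pi$ taken componentwise. We require that $x^{q_1}\le y^{q_1'}$ and $x^{q_2}\le y^{q_2'}$ imply $x^{(q_1,q_2)}\le y^{(q_1',q_2')}$.
\item Otherwise $Q_\pi$ consists of new states $\inn_\pi,\out_\pi$, which coincide exactly if $\pi$ is an iteration, and of a copy $\bar q$ of each state $q$ of the immediate subprograms. We require that $x^q\le y^{q'}$ implies $x^{\bar q}\le y^{\bar q'}$, and that $x^q\le x^{q'}$ for each \emph{link} $(q,q')$. For $\pi=\alpha;\beta$ the links are $(\inn_\pi,\overline{\inn_\alpha})$, $(\overline{\out_\alpha},\overline{\inn_\beta})$ and $(\overline{\out_\beta},\out_\pi)$. For unions and iterations they are $(\inn_\pi,\overline{\inn_\alpha})$ and $(\overline{\out_\alpha},\out_\pi)$ for each immediate subprogram $\alpha$.
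\end{itemize}
The \emph{type} of a world $x$ consists of the propositions true at $x$ and the pairs $(q,q')$ with $x^q\le x^{q'}$.
\end{definition}

Put $D_\pi=\{(x,y)\mid x^{\inn_\pi}\le y^{\out_\pi}\}$. The conditions give $\sem\pi\subseteq D_\pi$ for basic $\pi$, and
\begin{equation}\label{eq:D}
D_\alpha;D_\beta\subseteq D_{\alpha;\beta},\quad D_\alpha\cup D_\beta\subseteq D_{\alpha\cup\beta},\quad D_\alpha\cap D_\beta\subseteq D_{\alpha\cap\beta},\quad (D_\alpha)^*\subseteq D_{\alpha^*}.
\end{equation}

\begin{lemma}\label{lem:least}
Let a positive program $\sigma_{qq'}$ be given for all states $q,q'$ from a common $Q_\pi$. There are positive programs $\lambda_{qq'}$ which, in every Kripke structure, define the least diagram with $x^q\le y^{q'}$ for all $(x,y)\in\sem{\sigma_{qq'}}$. In $\fM$ they define the least definable such diagram. If all $\sigma_{qq'}$ are $\bot?$, then this diagram has $D_\omega=\sem\omega$.
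\end{lemma}
\begin{proof}
Proceed by induction on $\pi$. Once the subprograms have been treated, the conditions for $Q_\pi$ say that $\le$ contains a certain $Q_\pi\times Q_\pi$-matrix of positive programs. Over any Kleene algebra, the star of a matrix is given by regular expressions in its entries and is the least reflexive and transitive matrix above it \cite{Koz}. These expressions are the $\lambda_{qq'}$. The last claim follows by the same induction, since the links enter a copy of $Q_\alpha$ only at $\overline{\inn_\alpha}$ and leave it only at $\overline{\out_\alpha}$.
\end{proof}

We always equip $\fM$ with its least definable $\omega$-diagram. There are finitely many types, and the worlds of each type form a definable set. If $\omega$ is empty in $\fM$, then no type of $\fM$ contains $(\inn_\omega,\out_\omega)$.

A \emph{cactus} is a union of structures, its \emph{pieces}, such that the bipartite incidence graph between pieces and worlds is a tree.

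\begin{lemma}[Gluing Lemma]\label{lem:glue}
Let the pieces of a cactus carry diagrams which agree on the types of shared worlds. Then the transitive closure $\le$ of their union is a diagram, and it restricts to the given one on each piece. If $x^q\le y^{q'}$ and the world $w$ lies on the tree path from $x$ to $y$, then $x^q\le w^{q''}\le y^{q'}$ for some $q''$.
\end{lemma}
\begin{proof}
Take a shortest chain from $x^q$ to $y^{q'}$ whose steps lie within pieces. Consecutive steps lie in different pieces. Unless it is the only step, no step leads from a world to itself: it would be part of the type of that world and could be merged with a neighbouring step. So either $x=y$ and there is at most one step, or the chain follows the tree path from $x$ to $y$.

This proves the claims on restriction and factorisation. The conditions on copies and products of states can now be applied piece by piece along the tree path. The condition for $\U$ holds by transitivity, and the remaining conditions hold within single pieces.
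\end{proof}

\subsection{Construction of the Arenas}

In $\fM$, a pair in $\alpha^*$ need not be joined by a finite $\alpha$-path. We first construct real witnesses which behave like $\fM$ towards finitely many given worlds. The \emph{profile} of $y$ over a finite set $C$ of worlds consists of the type of $y$ and of all facts $y^q\le c^{q'}$ and $c^q\le y^{q'}$ with $c\in C$.

\begin{lemma}[Witness Lemma]\label{lem:witness}
Let $\beta$ and $\omega$ be positive programs over some vocabulary, let $C\subseteq M$ be finite, and let $u,v\in C$ be related by $\beta$ in $\fM$. Then there is a finite Kripke structure $\fA$ which contains $C$ and carries an $\omega$-diagram, such that
\begin{enumerate}
\item $u$ and $v$ are related by $\beta$ in $\fA$;
\item each world of $\fA$ has the profile over $C$ of some world of $\fM$, and each $c\in C$ has the same profile as in $\fM$.
\end{enumerate}
\end{lemma}
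\begin{proof}
We use induction on $\beta$, for all vocabularies, $\omega$ and $C$ simultaneously. If $\beta$ is basic, or if $\beta$ is an iteration and $u=v$, restrict $\fM$ and its diagram to $C$. For a union apply the hypothesis to a suitable operand. The other cases share a preparation.

Enlarge the vocabulary by a proposition $P$ for each profile that occurs in $\fM$, and by a proposition $p_c$ for each singleton $\{c\}\subseteq C$. All these sets are definable. Put $I=\{p_c\mid c\in C\}$. Let $\sigma_{qq'}$ be the union of the programs
\[
P?,\qquad P?;\U;p_c?,\qquad p_c?;\U;P?
\]
for which $P$ contains the fact $y^q\le y^{q'}$, $y^q\le c^{q'}$ or $c^q\le y^{q'}$, respectively. Let $\lambda_{qq'}$ be given by Lemma~\ref{lem:least}. The diagram of $\fM$ already contains the $\sigma_{qq'}$, so in $\fM$ the $\lambda_{qq'}$ define this very diagram. Let $\theta=\U;\theta';\U$, where $\theta'$ is the union of the programs
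\[
P?\cap\lambda_{qq'},\qquad P?;\lambda_{qq'};p_c?,\qquad p_c?;\lambda_{qq'};P?
\]
for which $P$ does \emph{not} contain the respective fact. Then $\theta$ is empty in $\fM$, and so is $\theta^I$.

In this paragraph and the next, types refer to $\theta^I$ and the enlarged vocabulary. If $\alpha$ is an immediate subprogram of $\beta$ and relates $z$ to $z'$ in $\fM$, let $\fA(z,\alpha,z')$ be the structure which the hypothesis provides for $\alpha$, $\theta^I$ and $C\cup\{z,z'\}$. We form a cactus $\fB$ from disjoint copies of such structures.
\begin{itemize}
\item If $\beta=\alpha_1;\alpha_2$, choose an intermediate world $w$ and glue $\fA(u,\alpha_1,w)$ to $\fA(w,\alpha_2,v)$ at $w$.
\item If $\beta=\alpha_1\cap\alpha_2$, glue $\fA(u,\alpha_1,v)$ to $\fA(u,\alpha_2,v)$ at $u$.
\item Let $\beta=\alpha^*$ and $u\neq v$. Draw an edge from the type of $z$ to the type of $z'$ whenever $(z,z')\in\sem\alpha$. The worlds whose type is reachable from that of $u$ form a definable set which is closed under $\alpha$. Hence it contains $v$. So there are pairs $(z_1,z_1'),\dots,(z_m,z_m')$ in $\sem\alpha$ such that $z_k'$ and $z_{k+1}$ have equal types, $z_1$ has the type of $u$, and $z_m'$ has the type of $v$. Because of $p_u$ and $p_v$ we have $z_1=u$ and $z_m'=v$. Glue the structures $\fA(z_k,\alpha,z_k')$ in a row, identifying $z_k'$ with $z_{k+1}$.
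\end{itemize}

By Lemma~\ref{lem:glue}, $\fB$ has a $\theta^I$-diagram all of whose types occur in $\fM$. By \eqref{eq:D}, $\theta^I$ relates no world of $\fB$ to itself. As it is either empty or universal, it is empty. Worlds that satisfy $p_c$ satisfy the same propositions as $c$, so Lemma~\ref{lem:merge} applies.

Let $\fA=\fB/I$, and call its $p_c$-world $c$. In each of the three cases the witnesses in the pieces combine to a $\beta$-witness from $u$ to $v$ in $\fA$. Each world $y$ of $\fA$ satisfies exactly one $P$. Give $\fA$ the $\omega$-diagram defined by the $\lambda_{qq'}$. It gives $y$ all facts of $P$ by the choice of the $\sigma_{qq'}$, and no others because $\theta$ is empty in $\fA$.
\end{proof}

From now on let $\fM$ be Noetherian, and fix the vocabulary, the demands and the program $\omega$ of Lemma~\ref{lem:nf}. For $x\in M$ let $\beta_x$ be the intersection of the programs $\beta;\U$ over all demands $(p,\beta)$ with $p$ true at $x$. Lemma~\ref{lem:witness} for $\beta_x$ and $C=\{x\}$ yields the \emph{arena} $\fA_x$ with \emph{root} $x$. It fulfils all demands on its root.

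\subsection{Choosing the Arenas}

We want to attach an arena to every world without creating long strictly increasing chains in the diagram. Such a chain may lead away from the root or towards it. To treat both cases alike, add a mirror image $\tilde q$ of each state, and put $x^{\tilde q}\le y^{\tilde q'}$ iff $y^{q'}\le x^q$. In this subsection states include mirror images.

For worlds $x,y$ define a matrix $G(x,y)$ indexed by states. Its entry at $(q,q')$ is $2$ if $x^q<y^{q'}$ strictly, $1$ if $x^q$ and $y^{q'}$ are equivalent, and $0$ otherwise. These matrices are size-change graphs in the sense of \cite{LJB}. They are multiplied over the semiring $\{0,1,2\}$ whose sum is the maximum, and whose product is $0$ if a factor is $0$ and the maximum otherwise. We have $G(x,y)G(y,z)\le G(x,z)$ entrywise.

Consider the following game on the types of $\fM$, started at an arbitrary type. At position $t$, Builder chooses an arena $\fA_x$ with $x$ of type $t$, and Spoiler chooses a world $y$ of $\fA_x$. The round produces the matrix $G(x,y)$, and the play continues at the type of $y$. By Lemma~\ref{lem:witness}, some world of $\fM$ has the same type as $y$ and the same matrix with respect to $x$.

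A \emph{thread} through consecutive matrices $G_k,G_{k+1},\dots$ is a sequence of states $q_k,q_{k+1},\dots$ with $G_l(q_l,q_{l+1})\ge1$ for all $l$. A step of the thread is \emph{strict} if this entry is $2$. Spoiler wins if some suffix of the play has a thread with infinitely many strict steps.

An arena matters only through the set of pairs of a matrix and a type that it offers, and there are finitely many such sets. The winning condition is $\omega$-regular. By the theorem of B\"uchi and Landweber \cite{BL}, one of the players has a finite-memory winning strategy.

\begin{lemma}\label{lem:game}
Builder wins the game.
\end{lemma}
\begin{proof}
Suppose that Spoiler wins. His strategy is a finite graph whose nodes $m$ carry types $t_m$ and whose edges carry matrices, with two properties. First, every infinite path has a suffix with a thread that has infinitely many strict steps. Second, for each node $m$ and each $x\in M$ of type $t_m$, there are a node $m'$ and a world $y\in M$ of type $t_{m'}$ such that an edge labelled $G(x,y)$ leads from $m$ to $m'$.

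Consider the triples $s=(m,G,m')$ in which $G$ is the product along a nonempty path from $m$ to $m'$. Together with a zero they form a finite semigroup $S$. We write $s(q,q')$ for $G(q,q')$. A nonzero idempotent $e$ comes from a cycle. Repeating this cycle gives a thread with infinitely many strict steps, so some power of $e$ has a $2$ on the diagonal. Hence
\begin{equation}\label{eq:idem}
e(q,q)=2\quad\text{for some state }q.
\end{equation}
We use two standard facts on Green's relations $\mathcal J$ and $\mathcal L$ in a finite semigroup \cite{Pin}. If $rs\mathrel{\mathcal J}s$, then $rs\mathrel{\mathcal L}s$. If $r$, $s$ and $rs$ lie in one $\mathcal J$-class, then the $\mathcal L$-class of $r$ contains an idempotent.

\emph{Step 1: passing to one $\mathcal J$-class.} A \emph{configuration} is a pair $(x,m)$ with $x\in M$ of type $t_m$. There is a \emph{move} from $(x,m)$ to $(y,m')$ with label $s=(m,G,m')\in S$ if $G\le G(x,y)$. Every configuration has a move, and consecutive moves with labels $r$ and $s$ compose to a move with label $rs$.

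Let $\Lambda(\xi)$ be the set of labels of moves that start at the configuration $\xi$ or at one of its successors. Choose $\xi_0$ such that $\Lambda=\Lambda(\xi_0)$ is minimal. Then $\Lambda(\xi)=\Lambda$ for all successors $\xi$ of $\xi_0$. Let $J$ be minimal in the $\mathcal J$-order among the $\mathcal J$-classes that meet $\Lambda$. An element of $\Lambda$ with a factor in $J$ lies in $J$. Therefore $\xi_0$ and each of its successors have a move with a label in $J$.

For $r\in J$ let $Y_r$ be the set of worlds reached from $\xi_0$ by a move with label $r$. This set is definable, because the world of $\xi_0$ is fixed. Some $Y_r$ is nonempty, and
\begin{equation}\label{eq:next}
\text{for $y\in Y_r$ there are $s\in J$ with $rs\in J$, and $y'\in Y_{rs}$, such that the matrix of $s$ is at most $G(y,y')$.}
\end{equation}

\emph{Step 2: states that make progress.} For $r\in J$ let
\[
Z_r=\{q\mid e(q,q)=2\text{ for some idempotent }e\mathrel{\mathcal L}r\}.
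\]
If $Y_r\ne\emptyset$, then $Z_r\neq\emptyset$ by \eqref{eq:next}, the second fact and \eqref{eq:idem}. We claim that, whenever $r,s,rs\in J$,
\begin{equation}\label{eq:prog}
\text{for each $q'\in Z_{rs}$ there is $q\in Z_r$ with $s(q,q')=2$.}
\end{equation}
Let $e\mathrel{\mathcal L}rs$ be an idempotent with $e(q',q')=2$. Write $e=urs$ with $u\in S\cup\{1\}$. Since $s\mathrel{\mathcal L}rs\mathrel{\mathcal L}e$, we have $se=s$. The element $f=sur$ is idempotent, as $ff=seur=f$. It lies in $J$ because $e=ee=urfs$, and so $f\mathrel{\mathcal L}r$.

As $e(q',q')\geq1$, there is $q$ with $(ur)(q',q)\ge1$ and $s(q,q')\ge1$. From $s=se$ we get $s(q,q')=2$. Hence $f(q,q)=2$ and $q\in Z_r$, which proves \eqref{eq:prog}.

\emph{Step 3: a preorder without maximal elements.} On the pairs $(y,r)$ with $y\in Y_r$ define
\[
(y,r)\sqsubseteq(y',r')\quad\text{iff}\quad\text{for each }q'\in Z_{r'}\text{ there is }q\in Z_r\text{ with }y^q\le y'^{\,q'}.
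\]
This is a preorder. Given $(y,r)$, take $s$ and $y'$ from \eqref{eq:next}. By \eqref{eq:prog} we have $(y,r)\sqsubseteq(y',rs)$, and all the witnessing inequalities can be taken strict. If also $(y',rs)\sqsubseteq(y,r)$, then the finite nonempty set $\{y^q\mid q\in Z_r\}$ would have no minimal element. So $\sqsubseteq$ has no maximal element.

On the other hand, start with any pair and go through the elements $r\in J$ one by one. If there are pairs $(y,r)$ above or equivalent to the current pair, replace the current pair by a maximal one among them. This is possible since $\fM$ is Noetherian: the worlds $y$ in question form a definable set, and $\sqsubseteq$ induces a definable preorder on it.

If $(y,r)$ lies above the final pair, then it was a candidate in round $r$ and lies above the pair chosen in that round. So it is equivalent to that pair and lies below the final one. The final pair is thus maximal, a contradiction.
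\end{proof}

\begin{lemma}\label{lem:height}
There is a cactus $\fT$ of copies of arenas, glued at worlds of equal type, such that every world is the root of a piece and the strictly increasing chains in the diagram of $\fT$ have bounded length.
\end{lemma}
\begin{proof}
Fix a finite-memory winning strategy for Builder which uses finitely many arenas. Start with her first arena, and repeatedly attach to each non-root world the arena with which she would answer it. Call the root of a piece the \emph{parent} of its other worlds. This makes the worlds of $\fT$ a tree whose degree is bounded by some $d$, and whose downward paths are parts of plays that follow the strategy.

The number of strict steps of a thread along a downward path is bounded. Otherwise some combination of memory, type and state would repeat with a strict step in between, and Spoiler would win by repeating this segment.

Suppose that there are arbitrarily long strict chains. A world occurs at most $|Q|$ times in a strict chain, so we may assume that the worlds of the chain are distinct. Walk down from the root along a path $x_0,x_1,\dots$, always choosing a child whose subtree contains the most worlds of the chain. In one step their number drops from $l$ to no less than $(l-1)/d$. For long chains the number of drops is therefore arbitrarily large.

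So we find arbitrarily many elements $\zeta_1,\zeta_2,\dots$ of the chain, and indices $n_1<n_2<\dots$, such that the world of $\zeta_k$ lies in the subtree of $x_{n_k}$ but not in that of $x_{n_k+1}$. By the Erd\H{o}s--Szekeres theorem we may assume that the $\zeta_k$ are monotone. Passing to mirror images if necessary, we may assume that they increase.

For $k\ge2$, the world $x_{n_k}$ lies on the tree path between the worlds of $\zeta_{k-1}$ and $\zeta_k$. Lemma~\ref{lem:glue} gives a pair $\eta_k$ with world $x_{n_k}$ and $\zeta_{k-1}\le\eta_k\le\zeta_k$. Then $\eta_k\le\eta_{k+1}$ and $\eta_k<\eta_{k+2}$. Factoring these inequalities along the path gives threads with arbitrarily many strict steps, a contradiction.
\end{proof}

\subsection{Soundness and Completeness}

It remains to fold $\fT$ into a finite structure. Let $F$ be a free group of finite rank, and write $H\lhd_fF$ if $H$ is a normal subgroup of finite index. We use the theorem of Ribes and Zalesskii \cite{RZ}: \emph{if $H_1,\dots,H_k$ are finitely generated subgroups of $F$ and $g\notin H_1\cdots H_k$, then $g\notin H_1\cdots H_kH$ for some $H\lhd_fF$.}

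A \emph{graded graph} is a finite directed graph with edge labels from $F$ and an integer rank for each vertex. Each edge must either increase the rank, or preserve it and have a reverse edge with the inverse label. Call a subset of $F$ \emph{tame} if it consists of the labels of all walks from one set of vertices of a graded graph to another. The next lemma is in essence due to Pin and Reutenauer \cite{PR}.

\begin{lemma}\label{lem:tame}
Tame sets are closed under products, inverses, and intersections with cosets of any $K\lhd_fF$. If $L$ is tame and $1\notin L$, then $L\cap H=\emptyset$ for some $H\lhd_fF$.
\end{lemma}
\begin{proof}
For products, join two graphs by edges labelled $1$ and shift the ranks of the second. For inverses, reverse the edges, invert the labels and negate the ranks. For cosets, record the current element of $F/K$ in the vertices.

The labels of the rank-preserving walks between two vertices form the empty set or a coset of a finitely generated subgroup, and a walk increases the rank only boundedly often. So $L$ is a finite union of sets $g_0H_1g_1\cdots H_kg_k$. After conjugating the subgroups, these have the form $gH_1'\cdots H_k'$, and the theorem applies.
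\end{proof}

\begin{lemma}[Folding Lemma]\label{lem:fold}
There is a finite structure $\fN$ as required in Lemma~\ref{lem:nf}.
\end{lemma}
\begin{proof}
Let the \emph{rank} of $x^q$ in $\fT$ be the greatest length of a strict chain that ends in $x^q$. If $x^q\le y^{q'}$, then either the rank increases, or the ranks are equal and $y^{q'}\le x^q$. The \emph{colour} $\mathrm{col}(x)$ consists of the type of $x$ and the ranks of all $x^q$. By Lemma~\ref{lem:height} there are finitely many colours. For each colour $\kappa$ choose a piece $\fA_\kappa$ of $\fT$ whose root has this colour.

Let $F$ be freely generated by elements $e_{\kappa,y}$, one for each non-root world $y$ of each $\fA_\kappa$. Put $e_{\kappa,y}=1$ if $y$ is the root. For a normal subgroup $H$, the structure $\fN_H$ has the worlds $(\kappa,gH)$. It is the union, over all $\kappa$ and $g$, of the images of $\fA_\kappa$ under the maps
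\[
y\mapsto(\mathrm{col}(y),\,g\,e_{\kappa,y}H).
\]
Two worlds lie in the same \emph{component} if they are linked by a chain of such images. We read $\U$ as ``in the same component''. Every world is the image of a root, so every component meets the demands and has only valuations that occur in $\fM$. It suffices to find $H\lhd_fF$ such that $\omega$ relates no world of $\fN_H$ to itself. Then $\omega=\U;\omega';\U$ is empty, and any component will do.

Consider first the trivial subgroup $1$. A cycle in the incidence graph of $\fN_1$ would spell a nonempty reduced word equal to $1$. So the components of $\fN_1$ are cacti, and they carry the diagrams of Lemma~\ref{lem:glue}. These are invariant under the left action of $F$. Put
\[
L_\pi(\kappa,\kappa')=\{g\in F\mid ((\kappa,1),(\kappa',g))\in D_\pi\}.
\]
This set is tame. The graded graph has the vertices $(\kappa,q)$, with the rank recorded in $\kappa$. Whenever $y^q\le z^{q'}$ in some $\fA_\kappa$, it has an edge from $(\mathrm{col}(y),q)$ to $(\mathrm{col}(z),q')$ with label $e_{\kappa,y}^{-1}e_{\kappa,z}$.

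\emph{Claim.} For each subprogram $\pi$ of $\omega$ and each $K\lhd_fF$ there is $H\lhd_fF$, contained in $K$, with the following property. If $\pi$ relates $(\kappa,gH)$ to $(\kappa',g'H)$ in $\fN_H$, then $g^{-1}g'\in L_\pi(\kappa,\kappa')K$.

The property passes to smaller normal subgroups, because their structures map homomorphically to $\fN_H$. We use induction on $\pi$. For basic $\pi$ take $H=K$, since edges and chains of pieces lift to $\fN_1$. For composition, union and iteration take an $H$ which works for the operands and the same $K$. The claim then follows from \eqref{eq:D} and the normality of $K$.

Let $\pi=\alpha\cap\beta$. We omit the arguments $\kappa,\kappa'$. If a coset $hK$ misses $L_\alpha\cap L_\beta$, then the tame set $(L_\alpha\cap hK)L_\beta^{-1}$ does not contain $1$. By Lemma~\ref{lem:tame} there is $K'\lhd_fF$, contained in $K$, which misses all of these finitely many sets. Take an $H$ which works for $\alpha$ and $\beta$ with $K'$.

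If $\pi$ relates the two worlds, then $h=g^{-1}g'$ is congruent modulo $K'$ to some $h_1\in L_\alpha$ and to some $h_2\in L_\beta$. Then $h_1\in hK$ and $h_1h_2^{-1}\in K'$. By the choice of $K'$, the coset $hK$ meets $L_\alpha\cap L_\beta$, which is contained in $L_\pi$ by \eqref{eq:D}. This proves the claim.

All types of $\fN_1$ occur in $\fM$, so $1\notin L_\omega(\kappa,\kappa)$ for every $\kappa$. Choose $K\lhd_fF$ disjoint from these sets, and apply the claim to $\omega$ and $K$.
\end{proof}

\begin{theorem}\label{thm:complete}
An \hpdl-formula $\varphi$ is finitely valid if and only if $\vdash\varphi$.
\end{theorem}
\begin{proof}
One direction is Lemma~\ref{lem:sound}. If $\not\vdash\varphi$, then $\neg\varphi$ holds somewhere in a Noetherian general structure by Lemma~\ref{lem:henkin}. By Lemmas~\ref{lem:nf} and~\ref{lem:fold} it has a finite model.
\end{proof}

As a by-product, finite validity in \hpdl\ is decidable, since both derivations and finite countermodels can be enumerated.

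\section{Finitely Many Axioms Do Not Suffice}\label{sec:nonfinite}

In this section all formulae and programs are nominal-free. An \emph{instance} of a formula arises by substituting formulae for its propositions and programs for its atomic programs.

We construct countermodels to the formulae $\varphi_n$ of Ex.~\ref{ex:phi}. A witness for $\beta_n$ has the shape of a tree of depth $n$ with an $a$-step at each leaf, and it becomes a witness for $\gamma_n$ when all these steps can be undone. A false instance of a small, finitely valid scheme can be repaired by making only a thin set of the steps reversible. Finitely many instances need boundedly many repairs, which a sufficiently wide tree survives.

\subsection{Good Graphs}

Fix $n$ and $N$. A \emph{label} is a word $t$ over $\{1,\dots,N\}$ of length at most $n$. Its \emph{height} is $n-|t|$. Labels of height $0$ are \emph{leaves}, and any other label $t$ has the \emph{children} $t1,\dots,tN$.

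A \emph{graph} is a directed multigraph whose edges are of the kinds $a,b,c,s_0,\dots,s_n$. Each $s_j$-edge carries a label of height $j$, each $a$-edge carries a leaf, and each $b$-edge carries some label. Some of the $a$-edges may be \emph{marked}. A graph is read as a Kripke structure in which all other atomic symbols are empty.

A \emph{detour} for an $s_j$-edge from $u$ to $v$ is a path from $u$ to $v$ of the following shape. For $j=0$ it is an $a$-edge followed by a $c$-edge. For $j>0$ it is a $b$-edge, then any number of $s_{j-1}$-edges traversed in either direction, and then another $b$-edge.

\begin{definition}
An $s_j$-edge with label $t$ is \emph{$m$-guarded} if each of its detours starts with an unmarked edge labelled $t$ and, in case $j>0$, there are $m$ children $t'$ of $t$ such that each detour contains an $m$-guarded $s_{j-1}$-edge labelled $t'$. A graph is \emph{$m$-good} if no edge is a loop, all $s_n$-edges are $m$-guarded, and there are maps $f$ and $h$ on its vertices as follows.
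\begin{enumerate}
\item[(G1)] The values of $f$ are vectors over $\mathbb Z_2$ indexed by the labels. Along a $b$-edge labelled $t$ exactly the coordinate $t$ changes. Along all other edges $f$ is constant.
\item[(G2)] The values of $h$ are vertices of an oriented tree whose edges are labelled with leaves. Each unmarked $a$-edge is mapped to a tree edge with the same label and direction. Along marked $a$-edges, $b$-edges and $s_j$-edges, $h$ is constant.
\end{enumerate}
\end{definition}

Goodness is preserved by lowering $m$ and by disjoint unions. If $G$ maps homomorphically to an $m$-good graph, then pulling back labels, marks, $f$ and $h$ makes $G$ $m$-good, because detours are mapped to detours.

\begin{lemma}\label{lem:good}
There is a finite $N$-good graph in which $\beta_n$ is nonempty. In every $1$-good graph $\gamma_n$ is empty.
\end{lemma}
\begin{proof}
For each label $t$, of height $j$ say, take an $s_j$-edge labelled $t$ from $u_t$ to $v_t$. For a leaf $t$ add a vertex $z_t$, an unmarked $a$-edge labelled $t$ from $u_t$ to $z_t$, and a $c$-edge from $z_t$ to $v_t$. For any other $t$ let the edges of $t1,\dots,tN$ form a path in this order, and add $b$-edges labelled $t$ from $u_t$ to $u_{t1}$ and from $v_{tN}$ to $v_t$.

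By induction each $s_j$-edge is $N$-guarded and its ends are related by $\beta_j$. At $u_t$, $v_t$ and $z_t$ let $f$ be the characteristic vector of the proper prefixes of $t$. Let $h$ send the $z_t$ to the tips of an outward star, and all other vertices to its centre. This proves the first claim.

For the second claim we show that the ends $u,v$ of a $1$-guarded $s_j$-edge are not related by $\gamma_j$. For $j=0$, a witness contains an unmarked $a$-edge from $u$ to some $z$, and a $\delta$-path from $z$ to $v$. Since $h(u)=h(v)$, this gives a directed cycle in the tree, which is impossible. For $j>0$, a witness gives a detour in which the ends of every $s_{j-1}$-edge are related by $\gamma_{j-1}$. By induction none of these edges is $1$-guarded.
\end{proof}

Let $G$ be a finite graph, $V$ a nonempty set of its vertices, $F$ the free group on $V$, and $H$ a normal subgroup. The graph $G[V,H]$ consists of one copy of $G$ for each coset $gH$, where the vertex $v\in V$ of the copy $gH$ is identified with the element $gvH$ of $F/H$. The group $F$ acts on $G[V,H]$ by automorphisms, and it is transitive on the subset $F/H$. The graph $G[V,1]$ is a disjoint union of cacti, and $G[V,H]$ is its quotient by the free action of $H$.

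\begin{lemma}\label{lem:cover}
Let $G$ be finite and $m$-good. Then $G[V,1]$ is $m$-good. If $h$ is constant on $V$, then $G[V,H]$ is $m$-good for some $H\lhd_fF$.
\end{lemma}
\begin{proof}
Let $\chi$ be the homomorphism on $F$ with $\chi(v)=f(v)$. If $H\subseteq\ker\chi$, then using $f+\chi(g)$ on the copy $gH$ establishes (G1). For (G2) in $G[V,1]$, give each copy its own tree, glue these trees as the copies are glued, and join the resulting trees at one vertex. If $h$ is constant on $V$, then for any $H$ we can use $h$ itself on all copies. There are no loops if $H$ misses the elements $u^{-1}v$ for distinct $u,v\in V$.

For each $m$-guarded $s_j$-edge $e$ of $G$ with $j>0$, fix $m$ children that witness this. Say that a path \emph{offends} an $m$-guarded edge $e$ if it has the shape of a detour for $e$ and
\begin{itemize}
\item it does not start with an unmarked edge that has the label of $e$, or
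\item for one of the fixed children $t'$, it contains no copy of an $m$-guarded edge of $G$ labelled $t'$.
\end{itemize}
If, for all $e$, no path offending $e$ joins the ends of a copy of $e$, then all copies of $m$-guarded edges are $m$-guarded, by induction on $j$.

Suppose that such a path exists in $G[V,1]$. Each of its maximal subpaths outside the relevant copy of $G$ is closed. For $j=0$ there is no closed subpath, since no edge is a loop. For $j>0$ a closed subpath has an even number of $b$-edges by (G1). It cannot have both, since $e$ is not a loop, so it has none. Deleting these subpaths leaves an offending detour in $G$, a contradiction.

Now let $e$ lead from $u$ to $v$. Consider the set of all $g\in F$ such that a path offending $e$ leads from $u$ in the copy $1$ to $v$ in the copy $g$ of $G[V,1]$. We have just seen that this set does not contain $1$. It is tame. Indeed, for each way of offending, take three copies of the finite quotient of $G[V,1]$ by $F$, with ranks $0,1,2$. Let the permitted first and last edges increase the rank, and let the permitted $s_{j-1}$-edges run in both directions at rank $1$.

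By Lemma~\ref{lem:tame} there is $H\lhd_fF$ which misses these sets for all $e$ and satisfies the conditions of the first paragraph. Since paths lift from $G[V,H]$ to $G[V,1]$, no offending path joins the ends of a copy of $e$ in $G[V,H]$.
\end{proof}

A \emph{decomposition} of a finite graph $G$ presents it as a union of edge-disjoint subgraphs $G_1,\dots,G_l$. Each $G_i$ has one or two \emph{terminals} and shares only these with the other subgraphs. Let $S_i$ be the set of vertices common to $G_1\cup\dots\cup G_i$ and $G_{i+1}\cup\dots\cup G_l$. The \emph{width} is the greatest size of an $S_i$. A connected subgraph which meets both of these unions meets $S_i$.

\begin{lemma}[Marking Lemma]\label{lem:mark}
Let $n=2k+1$ and $m\ge3$. Let $G$ be $m$-good and have a decomposition of width at most $k$ with set of terminals $V$. After marking further $a$-edges, $G$ is $(m-2)$-good with a map $h$ that is constant on $V$.
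\end{lemma}
\begin{proof}
In each $G_i$ mark the $a$-edges which $h$ maps onto an edge of the tree path between the images of the terminals of $G_i$. Give $G_i$ its own copy of the tree, contract this path to a point, and identify these points for all $i$. This yields a new map as in (G2) which is constant on $V$. Below, $h$ denotes the old map.

Call an edge \emph{spoilt} if it was $m$-guarded and is now not $(m-2)$-guarded. We must show that no $s_n$-edge is spoilt. To each spoilt edge $e$, with source $u_e$ and label $t$, we assign a connected subgraph $X_e$ which contains $u_e$.

If $t$ is a leaf, then some detour of $e$ starts with a newly marked $a$-edge labelled $t$. Let $X_e$ be this edge. Otherwise, at least three of the $m$ children which witnessed that $e$ was $m$-guarded do not witness $(m-2)$-guardedness now. For each of three such children choose a detour which shows this. It contains a spoilt edge labelled with that child. Call these three edges the \emph{successors} of $e$. Let $X_e$ be the union of the three detours without their last edges, and of the $X_{e'}$ for the successors $e'$.

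On the three truncated detours, $h$ is constant, and $f$ differs from $f(u_e)$ at most in the coordinate $t$. At the source of a successor it does differ there. By induction, on all of $X_e$ the map $f$ differs from $f(u_e)$ only in coordinates that have $t$ as a prefix.

We claim that, if the label of $e$ has height $2w+1$, then $X_e$ contains $w+1$ vertices of a single $S_i$. For $w=k$ this is impossible, which proves the lemma. The induction follows the three-branch argument for the pathwidth of trees \cite{EST}.

For $w=0$, the graph $X_e$ contains three newly marked $a$-edges with distinct labels. The map $h$ sends them to three distinct tree edges at one vertex. These do not lie on one path, so the three $a$-edges are not all in the same $G_i$. Hence $X_e$ meets some $S_i$.

For $w>0$ let $e_1,e_2,e_3$ be the successors of $e$, and choose a successor $e_j'$ of each $e_j$. By induction $X_{e_j'}$ contains $w$ vertices of some $S_{i_j}$, where we may assume $i_1\le i_2\le i_3$. Let $Y$ be the union of $X_{e_1}$, $X_{e_3}$ and the three truncated detours of $e$. It is connected and meets $S_{i_1}$ and $S_{i_3}$, so it meets $S_{i_2}$. Now look at the coordinate of $f$ given by the label of $e_2$. In it, all vertices of $Y$ agree with $u_e$, and all vertices of $X_{e_2'}$ differ from $u_e$. So $Y$ is disjoint from $X_{e_2'}$ and contributes a further vertex of $S_{i_2}$.
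\end{proof}

\subsection{Construction of the Countermodel}

Call a structure \emph{homogeneous} if its automorphisms act transitively on its worlds. In such a structure $\fM$ every formula is true everywhere or false everywhere. For a program $\pi$, let $\pi^\fM$ be the positive program obtained by replacing the outermost tests with $\top?$ or $\bot?$, according to their values in $\fM$, and pushing converse inwards. We note:
\begin{itemize}
\item[$(*)$] If homogeneous structures $\fM$ and $\fM'$ agree on the proper subformulae of $\dia\pi\psi$, then $\dia\pi\psi$ is true in $\fM'$ if and only if $(\pi;\psi?)^\fM$ is nonempty in $\fM'$.
\end{itemize}
For a finite graph $G$ with vertex set $V$, the structure $\fM(G)=G[V,1]$ is homogeneous and contains a copy of $G$.

\begin{theorem}\label{thm:nonfinite}
Let $\Sigma$ be a finite set of finitely valid, nominal-free formulae. Then some $\varphi_n$ cannot be derived by modus ponens, generalisation and uniform substitution from $\Sigma$ together with all nominal-free formulae that are valid in arbitrary structures. In particular, finite validity in \ipdl\ is not finitely axiomatisable over validity in arbitrary structures, and the same holds with converse or $\U$ or both.
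\end{theorem}
\begin{proof}
We take $n=2k+1$ for a number $k$ which depends only on $\Sigma$ and is determined below. Substitutions can be moved to the leaves of a derivation. So a derivation of $\varphi_n$ uses valid formulae and a finite set $\Gamma$ of instances of $\Sigma$, and it suffices to find a structure in which $\Gamma$ holds everywhere and $\varphi_n$ fails.

List the subformulae of $\Gamma$, say $\ell$ of them, so that each comes after its own subformulae. The \emph{score} of a finite graph $G$ is the vector in $\{0,1\}^\ell$ of their truth values in $\fM(G)$. Put $N=2^{\ell+1}+1$.

\emph{Claim.} If $G$ is finite and $m$-good with $m\ge3$, and a member of $\Gamma$ is false in $\fM(G)$, then some finite $(m-2)$-good graph contains $G$ and has a lexicographically larger score.

The claim proves the theorem. Start with the graph of Lemma~\ref{lem:good}. After fewer than $2^\ell$ applications we reach a $1$-good graph $G$ such that $\Gamma$ holds in $\fM(G)$. By homogeneity $\dia{\beta_n}\top$ holds everywhere in $\fM(G)$. By Lemmas~\ref{lem:cover} and~\ref{lem:good}, $\gamma_n$ is empty. So $\varphi_n$ fails.

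To prove the claim let $\fM=\fM(G)$, and let the false member of $\Gamma$ be $\tau(\sigma)$, for $\sigma\in\Sigma$ and a substitution $\tau$. Let $\fM_\tau$ have the worlds of $\fM$ and interpret each atomic symbol by the value of its $\tau$-image in $\fM$. It is homogeneous, and $\sigma$ is false in it. Let $\rho$ be the intersection of $\U$ and the programs $(\pi;\psi?)^{\fM_\tau};\U$ for all subformulae $\dia\pi\psi$ of $\sigma$ that are true in $\fM_\tau$. Then $\rho$ is nonempty in $\fM_\tau$. Its nesting depth is bounded by a number $d$ which depends only on $\Sigma$. We put $k=2d+2$.

Unfold a witness for $\rho$ into a two-terminal series-parallel graph $W$ with a map to $\fM_\tau$. It has one edge for each use of a basic program, and one $\top?$-edge for each empty iteration. List its edges recursively, so that the edges of each operand of a composition, intersection or iteration are consecutive. Any cut of this list passes through, or borders on, one operand. A vertex with edges on both sides of the cut is an end of this operand, or has edges on both sides within it. By induction on the depth there are at most $k$ such vertices.

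Replace each edge of $W$ by a fresh copy of a finite subgraph of $\fM$. This subgraph contains the images of the two ends, which are its terminals. If the edge stands for an atomic program $r$ or its converse, the subgraph also contains a witness for $\tau(r)^\fM$ between them, in the appropriate direction. When the two images coincide, the two ends are identified.

The resulting graph $G_W$ maps homomorphically to $\fM$, which is $m$-good by Lemma~\ref{lem:cover}. So $G_W$ is $m$-good. The copies form a decomposition of width at most $k$. Indeed, a class of identified vertices is connected in $W$, so if it has edges on both sides of a cut, then so does one of its members. Let $V$ be the set of terminals. By Lemmas~\ref{lem:mark} and~\ref{lem:cover} we can mark further edges and find $H\lhd_fF$ such that $G'=G_W[V,H]$ is $(m-2)$-good.

Define a finite structure $\fN$ on the subset $F/H$ of $G'$. Propositions have the same constant values as in $\fM_\tau$. An atomic program $r$ is the restriction to $F/H$ of the relation that $\tau(r)^\fM$ defines in $G'$. Then $\fN$ is homogeneous, and $\rho$ is nonempty in it because $W$ maps into it. As $\sigma$ is finitely valid, it is true in $\fN$.

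Take a minimal subformula of $\sigma$ on which $\fN$ and $\fM_\tau$ disagree. It has the form $\dia\pi\psi$. If it were true in $\fM_\tau$, then it would be true in $\fN$ by $(*)$ and the choice of $\rho$. So it is false in $\fM_\tau$, and $(\pi;\psi?)^{\fM_\tau}$ is nonempty in $\fN$. Substituting $\tau(r)^\fM$ for each $r$ shows that $\tau(\pi;\psi?)^\fM$ is nonempty in $G'$, while $\tau(\dia\pi\psi)$ is false in $\fM$.

Let $G^+$ be the disjoint union of $G$ and $G'$. It is $(m-2)$-good, and both $\fM$ and $G'$ embed into $\fM(G^+)$. The scores of $G$ and $G^+$ differ, since otherwise $(*)$ would make $\tau(\dia\pi\psi)$ true in $\fM(G^+)$. The first difference occurs at a diamond formula. By $(*)$ and the embedding of $\fM$, this formula cannot be true in $\fM$ and false in $\fM(G^+)$. So the score has increased.
\end{proof}

\section{Conclusion}

We have shown that Noetherian induction accounts for everything that PDL with intersection, converse, nominals and the universal program can say about finiteness. The construction keeps the arenas and the repeated copies of worlds that appear in \cite{BKL}. The induction rule is used only to choose the arenas so that strict chains stay bounded, and this bound is what allows the result to be folded into a finite structure. Without nominals, finitely many axiom schemes cannot close the gap between validity and finite validity.

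The two theorems concern different languages, and two questions lie between them. The countermodels of Sect.~\ref{sec:nonfinite} depend on all worlds looking alike, so they do not show whether (\texttt{Noe}) can be replaced by finitely many axiom schemes when nominals are present. We also do not know whether finitely many rules with fresh propositions, in the style of \cite{BV1}, axiomatise the finite validities of \ipdl\ in its own language.

\end{document}
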